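\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sfv}{\mathsf{v}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\sfh}{\mathsf{h}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle_h}
\DeclareMathOperator{\Var}{Var}
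\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Kriging with Mass-Lumped Approximations of Fractional Elliptic SPDEs:
Relative Error Bounds for Arbitrary Designs and a Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SPDE approach replaces the solution of $L^\beta u=\mathcal W$ by a mass-lumped finite
element field, whose covariance function is known to converge at the Galerkin rate. Such
estimates are additive, and they do not control kriging from precise or clustered data. We prove
relative estimates for $L=\kappa^2-\Delta$ with Neumann conditions on convex polytopes of
dimension $d=2,3$. The meshes are shape regular and either slowly graded or, for $d=2$, Delaunay
with arbitrary grading. For $d/4<\beta\le1$, the exact and approximate covariance matrices at the
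nodes are equivalent up to a constant. At an arbitrary finite set of locations, they agree up to a
factor that tends to one as the local mesh size becomes small relative to the local spacing of the
locations. Kriging is then nearly optimal, with nearly correct variances, uniformly over designs and
noise levels. On a square or a cube, $O(n\log(2+1/q))$ nodes give any fixed accuracy for $n$
locations with minimal distance $q$. In the plane, the condition $\beta\le1$ is sharp. On the Union
Jack mesh with noise-free data, the worst-case loss of efficiency is unbounded for every $\beta>1$,
kriging from a straight track converges to a wrong limit for $\beta>5/4$, and for $\beta>7/4$ there
are designs whose prediction error tends to infinity under refinement. For $\beta>1$, quasi-uniform
meshes and $\kappa\in W^{2,\infty}$, a nugget of variance $h^{4-d}$ restores the equivalence at the
nodes.
\end{abstract}

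\section{Introduction and Notation}

\subsection{Introduction}

In the stochastic partial differential equation (SPDE) approach \cite{LRL}, a Gaussian field on a
domain $\cD\subset\bbR^d$ is specified as the solution of
\begin{equation}\label{spde}
 L^\beta u=\mathcal W,\qquad L=\kappa^2-\Delta,
\end{equation}
where $\mathcal W$ is Gaussian white noise, and is approximated by a piecewise linear field $u_h$.
For $\beta=1$ and constant $\kappa$, the nodal values of $u_h$ have the sparse precision matrix
$(\kappa^2\widetilde{\mathbf C}+\mathbf G)\widetilde{\mathbf C}^{-1}
(\kappa^2\widetilde{\mathbf C}+\mathbf G)$, where $\mathbf G$ is the stiffness matrix and
$\widetilde{\mathbf C}$ is the lumped mass matrix. General exponents are handled by rational
approximation \cite{BK,BSX}. Convergence rates without lumping can be found in \cite{CK}.
Almeida-Sousa, Bolin and Simas \cite{ABS} recently showed that lumping preserves these rates: on
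quasi-uniform meshes, the covariance error in $L^2(\cD\times\cD)$ is $O(h^\eta)$ for every
$\eta<\min\{4\beta-d/2,2\}$.

The approximation is built in order to be conditioned on data, and an estimate of this kind does
not show that conditioning is safe. Kriging uses contrasts of nearby observations, whose variances
can be far smaller than the covariance error. Moreover, real designs are clustered and real meshes
are graded. What is needed is a \emph{relative} estimate
\begin{equation}\label{rel}
 a\,\Sigma\preceq\Sigma_h\preceq b\,\Sigma
\end{equation}
between the exact and approximate covariance matrices, with $a$ and $b$ independent of the number
and arrangement of the locations. It is classical that \eqref{rel} controls all linear predictors
and their variances \cite{Cle,Ste}.

The statistical theory of the SPDE approach has so far had other aims. Posterior contraction rates
on tensor-product grids are derived in \cite{SY1,KBP}, and convergence rates for kriging with finite
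element kernels in \cite{SY2}. Guinness \cite{Gui} showed that, even on a regular grid with data at
the nodes, the SPDE precision matrix need not become accurate under refinement. The closest
relatives of \eqref{rel} come from preconditioning. Discrete Laplacians have long been used to
precondition thin plate spline systems \cite{DLR,SS}, and difference filters give bounded condition
numbers for covariance matrices on grids and on the line \cite{SCA,Chen}. For a different sparse
approximation, \cite{SKO} proves bounds in Kullback--Leibler divergence for operators of integer
order, with constants that depend on the homogeneity of the design. We know of no estimate of the
form \eqref{rel} for the mass-lumped field on unstructured graded meshes.

Our main contribution is to prove \eqref{rel} for $d/4<\beta\le1$, and to show that in the plane
this range cannot be enlarged. It contains the default model of \textsf{R-INLA} \cite{LR}. We work
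on convex polytopes of dimension two or three, with Neumann conditions, and with shape-regular
meshes that are slowly graded or are planar Delaunay meshes. First, \eqref{rel} holds at the nodes
with fixed constants (Theorem~\ref{thm:nodes}). Second, it holds at any finite set of locations,
with $a$ and $b$ close to one, once the mesh size is a small fraction of the local spacing of that
set (Theorem~\ref{thm:design}). On a square or a cube, this requires a number of nodes that is
linear in the number of locations, up to the logarithm of their minimal distance.

For $\beta>1$, the covariance function in the plane converges at the fastest rate allowed by
\cite{ABS}, but kriging can fail. On the Union Jack mesh with noise-free data, both theorems are
false for every $\beta>1$. If $\beta>5/4$, kriging from a straight track converges to the predictor
that one would use if, in addition, $\Delta u=0$ had been observed on the track. If $\beta>7/4$,
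there are designs for which the mean squared error grows like $h^{-2}$ while the reported variance
stays bounded (Theorem~\ref{thm:jack}). On quasi-uniform meshes with $\kappa\in W^{2,\infty}$, a
nugget of variance $h^{4-d}$ restores \eqref{rel} at the nodes (Theorem~\ref{thm:nugget}).

The proofs adapt several known ideas. The treatment of slowly graded meshes follows the weighted
duality arguments of \cite{EJ,Mak}, which continue the approach of \cite{BO}. For Delaunay meshes we
use a discrete form of the Miranda--Talenti identity, together with the fact that the area form of
polygons has only one positive direction \cite{BG}. The local spacing is the local feature size of
\cite{Rup}. The failure for large $\beta$ originates in the known pointwise inconsistency of the
lumped Laplacian \cite{HPW}, and it is reminiscent of the plate paradox \cite{BP}.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the general results.
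Section~\ref{sec:examples} treats adapted meshes and the Union Jack mesh. The proofs are collected in
Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} contains a short discussion.

\subsection{Notation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\cD)$, and $|\cdot|$
for the Euclidean norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive
semidefinite. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $\cD$, $\kappa$,
$\beta$ and the mesh constants introduced below, unless stated otherwise. In particular, $C$ never
depends on the design or on the number of nodes. We write $a\asymp b$ if $a\lesssim b\lesssim a$.
Throughout,
\[
 s=2\beta,\qquad \nu=s-d/2>0.
\]

\section{Model description}\label{sec:model}

The following assumption is in force in the whole paper.

\begin{assumption}[Domain and operator]\label{ass:op}
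The set $\cD\subset\bbR^d$, $d\in\{2,3\}$, is a bounded convex polytope. The operator
$L=\kappa^2-\Delta$ has homogeneous Neumann conditions, and $\kappa$ is Lipschitz and bounded below
by a positive constant.
\end{assumption}

Let $\dot H^s$ be the domain of $L^{s/2}$, with norm $\|v\|_s=\|L^{s/2}v\|$ and dual norm
$\|\cdot\|_{-s}$. By convexity, $\dot H^2$ is continuously embedded in $H^2(\cD)$
\cite[Section~3.2]{Gri}. By interpolation, $\dot H^s$ is embedded in $H^s(\cD)$ for $0\le s\le2$.
Since $\nu>0$, point evaluations are continuous on $\dot H^s$. For a finite set
$X\subset\overline\cD$, we identify $\lambda\in\bbR^X$ with $\sum_x\lambda_x\delta_x$. The covariance
matrix $\Sigma^X$ of the solution of \eqref{spde} on $X$ satisfies
$\lambda^\top\Sigma^X\lambda=\|\lambda\|_{-s}^2$.

Consider a conforming simplicial mesh with node set $\cZ$, hat functions $\varphi_z$, piecewise
linear space $V_h$ and nodal interpolant $\cI$. Let $h$ be the function that equals $h_T=\diam T$ on
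each element $T$. Let $\omega_z$ be the support of $\varphi_z$, and $h_z$ the largest diameter of an
element in $\omega_z$. With $m_z=(\varphi_z,1)$, define for $\chi,\psi\in V_h$ and $f\in L^2(\cD)$
\[
 \ip\chi\psi=\sum_zm_z\chi(z)\psi(z),\qquad \ip{\Delta_h\chi}\psi=-(\nabla\chi,\nabla\psi),\qquad
 \ip{\Lambda_hf}\psi=(f,\psi),
\]
and $L_h\chi=\cI(\kappa^2\chi)-\Delta_h\chi$. This is the fully lumped discretization of \cite{ABS}.
The field $u_h$ is the centered Gaussian element of $(V_h,\ip\cdot\cdot)$ with covariance operator
$L_h^{-s}$. Put $\|\chi\|_{s,h}=\|L_h^{s/2}\chi\|_h$, and let $\|\cdot\|_{-s,h}$ be the dual norm.
The covariance matrix $\Sigma_h^X$ of $u_h$ on $X$ satisfies
$\lambda^\top\Sigma_h^X\lambda=\|\lambda\|_{-s,h}^2$. For $f\in L^2(\cD)$ we have
$\|f\|_{-s,h}=\|L_h^{-s/2}\Lambda_hf\|_h$.

\begin{assumption}[Mesh]\label{ass:mesh}
The mesh is shape regular, that is, the ratio of $h_T$ to the inradius of $T$ is at most $K_0$. In
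addition, one of the following holds.
\begin{enumerate}[label=(M\arabic*)]
\item $d=2$ and $(\nabla\varphi_z,\nabla\varphi_{z'})\le0$ for $z\ne z'$.
\item There is a Lipschitz function $\sfh$ with $h\le\sfh\le K_1h$ and $|\nabla\sfh|\le\mu_0$. Here
$\mu_0>0$ depends only on $\cD$, $K_0$ and $K_1$, and is fixed in Lemma~\ref{lem:mesh}.
\end{enumerate}
\end{assumption}

Condition (M1) says that the mesh is Delaunay and that no angle opposite a boundary edge is obtuse.
Quasi-uniform meshes satisfy (M2) with constant $\sfh$. Neither condition bounds the ratio between
the largest and the smallest element.

Finally, a \emph{kriging problem on $X$} consists of a target $Z=\sum_{x\in X}\lambda_xu(x)$ and
observations of $u$ on a subset of $X$. The observations have independent centered Gaussian errors
with known variances, which may be zero. We denote by $\sfv$ the optimal mean squared error and by
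$\sfv_h$ the kriging variance computed from $\Sigma_h^X$. We denote by $\sfe_h$ the actual mean
squared error, under the exact model, of the predictor computed from $\Sigma_h^X$.

\section{Relative Error Bounds for the Covariance}\label{sec:main}

\subsection{The range $\beta\le1$}

Our first result compares the two fields at all nodes simultaneously.

\begin{theorem}\label{thm:nodes}
Let Assumption~\ref{ass:mesh} hold and let $d/4<\beta\le1$. Then
\[
 C^{-1}\Sigma^{\cZ}\preceq\Sigma_h^{\cZ}\preceq C\,\Sigma^{\cZ},
\]
where $C$ depends only on $\cD$, $\kappa$, $\beta$ and the mesh constants.
\end{theorem}

In view of \cite{Gui}, one should not expect $C$ to approach one under refinement if all nodes are
used. We therefore consider meshes that resolve the design. For a finite set $X\subset\overline\cD$
with at least two points, define the \emph{local spacing}
\[
 \ell_X(y)=\min\{1,\ \text{distance from $y$ to the second nearest point of $X$}\}.
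\]
This function is positive and $1$-Lipschitz.

\begin{theorem}\label{thm:design}
Let Assumption~\ref{ass:mesh} hold and let $d/4<\beta\le1$. Let $X\subset\overline\cD$ be any finite
set with at least two points, which need not be nodes. Suppose that $h\le\eps\,\ell_X$ on $\cD$ for
some $0<\eps\le1/2$. Then
\[
 (1-C\delta)\,\Sigma^X\preceq\Sigma_h^X\preceq(1+C\delta)\,\Sigma^X,\qquad
 \delta=\begin{cases}\eps^\nu,&\nu<1,\\ \eps\log(1/\eps),&\nu=1,\end{cases}
\]
where $C$ depends only on $\cD$, $\kappa$, $\beta$ and the mesh constants.
\end{theorem}

The standard perturbation bound for linear prediction \cite{Cle,Ste} turns these estimates into
guarantees for kriging.

\begin{corollary}\label{cor:krig}
Under the assumptions of Theorem~\ref{thm:nodes}, every kriging problem on $\cZ$ satisfies
$\sfv\asymp\sfv_h\asymp\sfe_h$. Under the assumptions of Theorem~\ref{thm:design}, and if
$C\delta<1$, every kriging problem on $X$ satisfies
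\[
 |\sfv_h-\sfv|\le C\delta\,\sfv,\qquad \sfv\le\sfe_h\le\frac{\sfv}{1-C^2\delta^2}.
\]
The constants do not depend on the observed subset, the noise variances or the target.
\end{corollary}

The prediction location need not be known when the mesh is built. If
$\dist(y,X)\ge\theta\,\ell_X(y)$ with $0<\theta\le1$, the triangle inequality gives
$\ell_{X\cup\{y\}}\ge(\theta/3)\ell_X$. The same mesh therefore serves for all such $y$, with $\eps$
replaced by $3\eps/\theta$, provided that this number is at most $1/2$.

\begin{remark}
Both theorems extend to the model $L^\beta(\tau u)=\mathcal W$ for any positive function $\tau$, if
the approximation is $u_h/\tau$. Indeed, the two covariance matrices are then multiplied on both sides
by the same diagonal matrix. At the nodes, $u_h/\tau$ agrees with the interpolated field of
\cite{ABS}. If $x^{-s}$ is replaced by a rational function $r$ with $|x^sr(x)-1|\le\delta'$ on the
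spectrum of $L_h$, the bounds change by factors $1\pm\delta'$.
\end{remark}

\subsection{The range $\beta>1$}

For smoother fields, even the lower bound of Theorem~\ref{thm:nodes} forces the lumped Laplacian to
be consistent in a strong sense.

\begin{proposition}\label{prop:nec}
Let $\beta>1$ and let $\kappa$ be constant. Suppose that $\Sigma^{\cZ}\preceq C\Sigma_h^{\cZ}$, with
a fixed $C$, along a sequence of uniformly shape-regular meshes with $\max h\to0$. Then
$\Delta_h\cI v\to\Delta v$ in $L^2(\cD)$ for every $v\in C_c^\infty(\cD)$.
\end{proposition}

This convergence fails on general meshes \cite{HPW}. On such meshes, the approximation understates
the variance of some contrasts by an unbounded factor. A nugget of the right size removes the defect.

\begin{theorem}\label{thm:nugget}
Let $\beta>1$ and $\kappa\in W^{2,\infty}(\cD)$. Let the mesh be shape regular and quasi-uniform, and
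let $h$ denote its maximal element diameter. Then, for every $\sigma^2\ge h^{4-d}$,
\[
 C^{-1}(\Sigma^{\cZ}+\sigma^2I)\preceq\Sigma_h^{\cZ}+\sigma^2I\preceq C(\Sigma^{\cZ}+\sigma^2I),
\]
where $C$ depends only on $\cD$, $\kappa$, $\beta$ and the shape and quasi-uniformity constants.
\end{theorem}

\section{Examples and Applications}\label{sec:examples}

\subsection{Meshes adapted to a design}

The mesh required by Theorem~\ref{thm:design} is not much larger than the design. The construction
uses quadtrees, as in \cite{BEG}.

\begin{corollary}\label{cor:count}
Let $\cD$ be a square or a cube, and let $X\subset\overline\cD$ consist of $n\ge2$ points with minimal
distance $q$. For every $\eps\le\eps_0(\cD)$, there is a mesh that satisfies
Assumption~\ref{ass:mesh} with absolute constants $K_0,K_1$, satisfies $h\le\eps\ell_X$, and has
\[
 |\cZ|\lesssim\eps^{-d}\int_\cD\ell_X^{-d}\lesssim\eps^{-d}\,n\log(2+1/q).
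\]
If the points are independent with a common bounded density, the expected number of nodes is
$O(\eps^{-d}n)$, with a constant that also depends on the density bound.
\end{corollary}

For example, let $d=2$ and $\beta=1$. A Gaussian Markov random field with
$O(\eps^{-2}n\log(2+1/q))$ nodes then solves every kriging problem on $X$ with
$\sfe_h/\sfv=1+O(\eps^2\log^2\eps)$. It is also a preconditioner for the exact kriging equations,
with condition number $1+O(\eps\log(1/\eps))$.

\subsection{The Union Jack mesh}\label{sec:jack}

Let $\cD=(0,\pi)^2$ and let $\kappa$ be constant. Let $M$ be a multiple of four. In this subsection,
$h=\pi/M$ denotes the spacing of the grid $(ih,jh)$, $0\le i,j\le M$. A node is \emph{even} if $i+j$
is even. Cut each grid square along the diagonal that joins its even nodes. The resulting mesh
consists of congruent right isosceles triangles and satisfies both (M1) and (M2).

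Let $\Gamma$ be the line $x_2=\pi/2$, and let $\bar u_\Gamma$ be the mean of $u$ over $\Gamma$. Define
\[
 p=\frac{\kappa^{-2s}}{\pi^2},\qquad S_k=\frac1{\pi^2}\sum_{l\in2\bbZ}\frac{l^{2k}}{(\kappa^2+l^2)^s},
 \qquad S_*=\begin{cases}S_0,&\beta\le5/4,\\ S_0-S_1^2/S_2,&\beta>5/4.\end{cases}
\]
Note that $S_2<\infty$ exactly when $\beta>5/4$, and that then $0<S_*<S_0$.

\begin{theorem}\label{thm:jack}
On the Union Jack mesh with noise-free observations, the following hold as $M\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item Let $\beta>1$. If the even nodes are observed, there is a target with
$\sfe_h/\sfv\gtrsim h^{4-4\beta}$. Moreover, fix an odd integer $K\geq1$, let $M$ be divisible by $K$,
and let $X$ be the subgrid of spacing $Kh$. Then there is $\lambda\in\bbR^X$ with
\[
 \lambda^\top\Sigma_h^X\lambda\gtrsim h^4,\qquad\lambda^\top\Sigma^X\lambda\lesssim h^{4\beta},
 \qquad|\lambda|^2\lesssim h^2,
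\]
where the constants may depend on $K$.
\item Let $\beta>1/2$. Observe the nodes on $\Gamma$, and let the target be the spatial mean
$Z=\pi^{-2}\sum_zm_zu(z)$. In mean square under the exact model, the exact predictor converges to
$(p/S_0)\bar u_\Gamma$ and the approximate predictor converges to $(p/S_*)\bar u_\Gamma$. Further,
\[
 \sfv\to p-\frac{p^2}{S_0},\qquad\sfv_h\to p-\frac{p^2}{S_*},\qquad
 \sfe_h-\sfv\to p^2S_0\Bigl(\frac1{S_*}-\frac1{S_0}\Bigr)^2.
\]
Thus the limit is correct if and only if $\beta\le5/4$.
\item Let $\beta>7/4$. Observe the nodes with $i$ even and $M/2\le j\le M/2+3$, and let
$Z=\sum_zm_z\cos(z_2)u(z)$. Then $\sfe_h\asymp h^{-2}$, while $\sfv$ and $\sfv_h$ remain bounded.
\end{enumerate}
\end{theorem}

In part (a), the elements have diameter at most $(2\sqrt2/K)\ell_X$. Hence, for every $\beta>1$,
Theorem~\ref{thm:nodes} fails, and so does Theorem~\ref{thm:design}, however small the fixed $\eps$.
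The case $K=1$ shows that Theorem~\ref{thm:nugget} fails in the plane if $\sigma^2=o(h^2)$.

In part (b) with $\beta>5/4$, the number $S_*$ is the conditional variance of $\bar u_\Gamma$ given
the mean of $\Delta u$ over $\Gamma$. The approximate predictor therefore treats that mean as if it
had been observed to be zero. The reason is that the lumped masses alternate. As a result, a smooth
mode $v$ appears in the discrete model as $v-(-1)^{i+j}h^2\Delta v/24$, to leading order. The model
reads $\Delta v$ off the alternating part of the data, but the true field has almost no such part.
The effect is not small: as $\kappa\to\infty$, the ratio $S_0/S_*$ of the two predictors tends to
$3(2s-3)/(4s-4)$, which is $9/8$ for $\beta=3/2$ and $5/4$ for $\beta=2$.

\section{Collected proofs}\label{sec:proofs}

We use standard properties of shape-regular meshes \cite{BS}: neighboring elements have comparable
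size, $m_z\asymp h_z^d$, $\|\cdot\|_h\asymp\|\cdot\|$ on $V_h$, and local inverse inequalities hold.
The value $\Lambda_hw(z)$ is the $\varphi_z$-weighted mean of $w$, so the Poincar\'e inequality on
patches gives
\begin{equation}\label{clement}
 \sum_z\|w-\Lambda_hw(z)\|_{L^2(\omega_z)}^2+\|w-\Lambda_hw\|^2+\|h\nabla\Lambda_hw\|^2
 \lesssim\|h\nabla w\|^2,\qquad w\in H^1(\cD).
\end{equation}
We also use the Heinz inequality \cite{Kato}. If $A$ and $B$ are positive self-adjoint operators,
$\|Pv\|\lesssim\|v\|$ and $\|APv\|\lesssim\|Bv\|$, then $\|A^\theta Pv\|\lesssim\|B^\theta v\|$ for
$0\le\theta\le1$.

Let $S$ be a shape-regular simplex of diameter $\rho$, and let $x\in S$. Let $\psi_{S,x}$ be the
function that is affine on $S$, vanishes elsewhere, and satisfies $(\psi_{S,x},g)=g(x)$ for all affine
$g$. For $d/2<s\le2$, scaling, the Sobolev embedding and the Bramble--Hilbert lemma \cite{DS} give
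\begin{equation}\label{local}
 \|\psi_{S,x}\|\lesssim\rho^{-d/2},\qquad
 |v(x)-(\psi_{S,x},v)|+\sup_S|v-\cI_Sv|\lesssim\rho^\nu|v|_{H^s(S)}.
\end{equation}
Here $\cI_S$ is affine interpolation at the vertices of $S$, and $|\cdot|_{H^s}$ is the
Sobolev--Slobodeckij seminorm. For simplices in $\overline\cD$ with bounded overlap, we have
$\sum_S|v|_{H^s(S)}^2\lesssim\|v\|_s^2$.

\subsection{Auxiliary results}

The first lemma is the only place where (M1) and (M2) are used.

\begin{lemma}\label{lem:mesh}
Let Assumption~\ref{ass:mesh} hold, with $\mu_0$ small enough. Then
\[
 |(\nabla\chi,\nabla(w-\Lambda_hw))|\lesssim\|\Delta_h\chi\|_h\,\|h\nabla w\|,
 \qquad\chi\in V_h,\ w\in H^1(\cD).
\]
\end{lemma}

\begin{proof}
Put $\eta=w-\Lambda_hw$.

\emph{Case (M1).} For an edge $e$, let $\theta_e=-\sum_{T\supset e}\nabla\chi|_T\cdot n_T$, where
$n_T$ is the outward normal of $T$. Then $(\nabla\chi,\nabla g)=-\sum_e\theta_e\int_eg$ for
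$g\in H^1(\cD)$. The trace inequality and \eqref{clement} give
$\sum_e|\int_e\eta|^2\lesssim\|h\nabla w\|^2$. It therefore suffices to prove
\begin{equation}\label{MT}
 \sum_e\theta_e^2\lesssim\|\Delta_h\chi\|_h^2.
\end{equation}

Fix a node $z$. The directions that point from $z$ into $\overline\cD$ form a circle, or an interval
$[0,\omega]$ with $\omega\le\pi$. Call this set $J$, and define on $H^1(J)$
\[
 B(p,q)=\int_J(pq-p'q')\,d\phi.
\]
The \emph{profile} $p=p_z$ of $\chi$ is its one-sided derivative at $z$ in the direction $\phi$. On the
sector of a triangle where $\nabla\chi=g$, we have $p=|g|\cos(\phi-\phi_g)$, where $\phi_g$ is the
direction of $g$. Hence $p^2-p'^2=|g|\/^2\cos2(\phi-\phi_g)$ on that sector. The three sectors of a
triangle cover all directions modulo $\pi$ exactly once, so their contributions cancel. Thus
\begin{equation}\label{nullsum}
 \sum_zB(p_z,p_z)=0.
\end{equation}

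On each sector, $p''=-p$. The jump of $p'$ at the direction $\phi_e$ of an edge $e\ni z$ is
$\theta_e$, where $p'$ is taken to be zero outside $J$. Integration by parts gives
$B(p,q)=\sum_{e\ni z}\theta_eq(\phi_e)$. Let $k$ be the profile of $\cI(|\cdot-z|^2)$. Then $k>0$,
$k(\phi_e)=|e|$ and $\|k\|_{H^1(J)}\lesssim h_z$. Consequently,
\[
 B(p,k)=\sum_{e\ni z}\theta_e|e|=2m_z\Delta_h\chi(z),\qquad
 B(k,k)=-2\sum_{z'\ne z}(\nabla\varphi_z,\nabla\varphi_{z'})|z'-z|^2\gtrsim h_z^2.
\]
The last inequality follows from (M1) and
$-\sum_{z'\ne z}(\nabla\varphi_z,\nabla\varphi_{z'})=\|\nabla\varphi_z\|^2\gtrsim1$.

Let $\cN$ be the null space of $B$. It is spanned by $\cos\phi$ and $\sin\phi$ at an interior node,
and by $\cos\phi$ if $\omega=\pi$. It is trivial at a corner of $\cD$. Expanding in Fourier series,
we find that $-B(q,q)\gtrsim\dist_{H^1}(q,\cN)^2$ whenever $q$ has mean zero. At the corners this uses
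$\omega<\pi$. Write $p=q+tk$, where $t\in\bbR$ and $q$ has mean zero. Then
\[
 -B(p,p)+2tB(p,k)=-B(q,q)+t^2B(k,k)\gtrsim\dist_{H^1}(q,\cN)^2+t^2h_z^2,
\]
and Young's inequality gives
\[
 -B(p,p)+Ch_z^{-2}B(p,k)^2\ge c\,\dist_{H^1}(p,\cN)^2.
\]
The elements of $\cN$ are profiles of linear functions for which the jumps at $z$ vanish. On each
sector, $p^2+p'^2=|g|^2$, and the angles are bounded below. Therefore
$\dist_{H^1}(p,\cN)^2\gtrsim\sum_{e\ni z}\theta_e^2$. Also
$h_z^{-2}B(p,k)^2\lesssim m_z|\Delta_h\chi(z)|^2$. Summing over $z$ and using \eqref{nullsum} proves
\eqref{MT}.

\emph{Case (M2).} Let $Rw\in V_h$ be the Ritz projection for the Neumann Laplacian. Thus $e=w-Rw$ has
mean zero and $(\nabla e,\nabla\chi)=0$ for all $\chi\in V_h$. If $-\Delta g=e$ with Neumann
conditions, then $\|e\|^2=(\nabla e,\nabla(g-\cI g))$. By $H^2$ regularity,
$\|e\|\lesssim\|h\nabla e\|$.

Put $\psi=\Lambda_hw-Rw=e-\eta$. On an element $T$, let $c$ be a value of $\sfh^2$, so that
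$|\sfh^2-c|\lesssim\mu_0h_T^2$ on $T$. By the inverse inequality, the field
\[
 \zeta=\nabla\cI(\sfh^2\psi)-\sfh^2\nabla\psi=\nabla\cI((\sfh^2-c)\psi)-(\sfh^2-c)\nabla\psi
\]
satisfies $\|\zeta\|_{L^2(T)}\lesssim\mu_0h_T\|\psi\|_{L^2(T)}$. The orthogonality
$(\nabla e,\nabla\cI(\sfh^2\psi))=0$ reads
$\|\sfh\nabla e\|^2=(\nabla e,\sfh^2\nabla\eta-\zeta)$. With \eqref{clement}, this gives
\[
 \|\psi\|\le\|\eta\|+\|e\|\lesssim\|h\nabla w\|+\|h\nabla e\|\lesssim\|h\nabla w\|+\mu_0\|\psi\|.
\]
For small $\mu_0$ we obtain $\|\psi\|\lesssim\|h\nabla w\|$. Finally,
$(\nabla\chi,\nabla\eta)=-(\nabla\chi,\nabla\psi)=\ip{\Delta_h\chi}\psi$.
\end{proof}

In the next two lemmas, $d/2<s\le2$, so in particular $s>1$. We write the covariance as a mixture of
squared resolvents:
\begin{equation}\label{mixture}
 x^{-s}=\int_{[0,\infty)}(t+x)^{-2}\,\pi_s(dt),\qquad x>0.
\end{equation}
Here $\pi_2$ is the unit mass at zero, and $\pi_s(dt)=c_st^{1-s}dt$ for $s<2$. For $f\in L^2(\cD)$,
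put $w_t=(t+L)^{-1}f$. Then $\|f\|_{-s}^2=\int\|w_t\|^2\,\pi_s(dt)$. Define the seminorm
\[
 \cS(f)=\Bigl(\int\bigl(\|h\nabla w_t\|^2+\|hw_t\|^2\bigr)\,\pi_s(dt)\Bigr)^{1/2}.
\]

\begin{lemma}\label{lem:compare}
Let Assumption~\ref{ass:mesh} hold and let $f\in L^2(\cD)$. Then
\begin{equation}\label{compare}
 \bigl|\|f\|_{-s,h}-\|f\|_{-s}\bigr|\lesssim\cS(f).
\end{equation}
If $r$ is a positive Lipschitz function on $\overline\cD$ with $r+|\nabla r|\lesssim1$, then
\begin{equation}\label{cacc}
 \cS(f)\lesssim\sup(h/r)\,\bigl(\|f\|_{-s}+\|r^sf\|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\ge0$. Write $w=w_t$, $w_h=(t+L_h)^{-1}\Lambda_hf$ and $e=w_h-\Lambda_hw$. Since
$\ip{\Lambda_hw}\chi=(w,\chi)$, the terms that contain $t$ cancel, and
\[
 \ip{(t+L_h)e}\chi=(\nabla(w-\Lambda_hw),\nabla\chi)+(w,\kappa^2\chi-\cI(\kappa^2\chi)),
 \qquad\chi\in V_h.
\]
The last term is $O(\|hw\|\|\chi\|_h)$ because $\kappa$ is Lipschitz. Take $\chi=(t+L_h)^{-1}e$, for
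which $\|\Delta_h\chi\|_h+\|\chi\|_h\lesssim\|L_h\chi\|_h\le\|e\|_h$. Lemma~\ref{lem:mesh} gives
$\|e\|_h\lesssim\|h\nabla w\|+\|hw\|$. Moreover, by \eqref{clement},
\[
 0\le\|w\|^2-\|\Lambda_hw\|_h^2=\sum_z\int_\cD\varphi_z\,|w-\Lambda_hw(z)|^2\lesssim\|h\nabla w\|^2.
\]
Therefore $|\|w_h\|_h-\|w\||\lesssim\|h\nabla w\|+\|hw\|$, uniformly in $t$. By \eqref{mixture}, the
$L^2(\pi_s)$ norms of $\|w_h\|_h$ and $\|w\|$ are $\|f\|_{-s,h}$ and $\|f\|_{-s}$. This proves
\eqref{compare}.

Next, test the equation for $w$ with $r^2w$ to obtain
\[
 \|r\nabla w\|^2+t\|rw\|^2\le2\|r\nabla w\|\|w\nabla r\|
 +\frac12\int_\cD\frac{r^4f^2}{1+tr^2}+\frac12\int_\cD(1+tr^2)w^2.
\]
It follows that $\|r\nabla w\|^2+\|rw\|^2\lesssim\|w\|^2+\int_\cD r^4f^2/(1+tr^2)$. Since $1<s\le2$,
we have $\int r^4(1+tr^2)^{-1}\pi_s(dt)=Cr^{2s}$. Integration in $t$ gives \eqref{cacc}.
\end{proof}

\begin{lemma}\label{lem:hardy}
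Let $\lambda=\sum_{y\in Y}\lambda_y\delta_y$, where $Y\subset\overline\cD$ is finite. Suppose that the
sets $B_y=B(y,r_y)\cap\cD$ are disjoint and that $r_y\lesssim1$. Then
$\sum_y\lambda_y^2r_y^{2\nu}\lesssim\|\lambda\|_{-s}^2$.
\end{lemma}

\begin{proof}
Let $f\in L^2(\cD)$ be obtained by spreading each mass $\lambda_y$ uniformly over $B(y,\rho)\cap\cD$,
where $\rho<\min_yr_y/4$. As $\rho\to0$, we have $\|f-\lambda\|_{-s}\to0$, since $\dot H^s$ is
embedded in a H\"older space. It therefore suffices to prove the bound with $\|f\|_{-s}$ on the right.

Fix $y$, put $r=r_y$, and let $t\le r^{-2}$. Choose a cutoff $\eta$ that equals one on $B(y,r/2)$, is
supported in $B(y,3r/4)$, and has $|\nabla\eta|\lesssim1/r$. The function $f$ vanishes for
$r/4<|x-y|<r$. Test the equation for $w_t$ with $\zeta^2w_t$, where $\zeta$ is a cutoff supported in
this annulus and equal to one on the support of $\nabla\eta$. This bounds the $L^2$ norm of
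$\nabla w_t$ on that support by $Cr^{-1}\|w_t\|_{L^2(B_y)}$. Hence
\[
 |\lambda_y|=|(\nabla w_t,\nabla\eta)+((t+\kappa^2)w_t,\eta)|\lesssim r^{d/2-2}\|w_t\|_{L^2(B_y)}.
\]
Since $\pi_s([0,r^{-2}])\asymp r^{2s-4}$, we obtain
$\lambda_y^2r^{2\nu}\lesssim\int\|w_t\|_{L^2(B_y)}^2\pi_s(dt)$. Now sum over $y$.
\end{proof}

\subsection{Proofs of the relative error bounds}

For each node $z$, choose an element $T_z\ni z$ and put $\psi_z=\psi_{T_z,z}$. Each element is chosen
at most $d+1$ times.

\begin{proof}[Proof of Theorem~\ref{thm:nodes}]
Let $\lambda\in\bbR^{\cZ}$. We must show that $\|\lambda\|_{-s,h}\asymp\|\lambda\|_{-s}$.

\emph{Upper bound.} Put $f=\sum_z\lambda_z\psi_z$ and $N^2=\sum_z\lambda_z^2h_z^{2\nu}$. The
functionals $f$ and $\lambda$ agree on $V_h$. By \eqref{local} and the Cauchy--Schwarz inequality,
$\|f-\lambda\|_{-s}+\|h^sf\|\lesssim N$. Lemma~\ref{lem:hardy} with $r_z=ch_z$ gives
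$N\lesssim\|\lambda\|_{-s}$. Apply Lemma~\ref{lem:compare} with $r=\sum_zh_z\varphi_z$, which is
comparable to $h$ and has bounded gradient. Then
\[
 \|\lambda\|_{-s,h}=\|f\|_{-s,h}\lesssim\|f\|_{-s}+\|h^sf\|\lesssim\|\lambda\|_{-s}.
\]

\emph{Lower bound.} Since $\lambda(v)=\lambda(\cI v)$, it suffices to prove that
$\|\cI v\|_{s,h}\lesssim\|v\|_s$. Define $\Pi v=\sum_z(\psi_z,v)\varphi_z$. Then
$\|\Pi v\|_h\lesssim\|v\|$. Let $v\in\dot H^2$. The interpolation estimate for $\cI$, together with
\eqref{local} for $s=2$, gives $\|h^{-1}\nabla(v-\Pi v)\|\lesssim\|v\|_2$. Also
\[
 m_z\Delta_h\Pi v(z)=(\Delta v,\varphi_z)+(\nabla(v-\Pi v),\nabla\varphi_z).
\]
Hence $\|L_h\Pi v\|_h\lesssim\|Lv\|$, and the Heinz inequality yields
$\|\Pi v\|_{s,h}\lesssim\|v\|_s$.

The local inverse inequality gives $\|L_h\chi\|_h^2\lesssim\sum_zm_zh_z^{-4}\chi(z)^2$. A second
application of the Heinz inequality shows that
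$\|\chi\|_{s,h}^2\lesssim\sum_zm_zh_z^{-2s}\chi(z)^2$. For $\chi=\cI v-\Pi v$, \eqref{local} bounds
this sum by $C\sum_z|v|_{H^s(T_z)}^2\lesssim\|v\|_s^2$.
\end{proof}

The interpolant $v\in\dot H^s$ of minimal norm of the nodal values $\boldsymbol\chi$ of
$\chi\in V_h$ has squared norm $\boldsymbol\chi^\top(\Sigma^{\cZ})^{-1}\boldsymbol\chi$. Moreover,
$\|\chi\|_{s,h}^2=\boldsymbol\chi^\top(\Sigma_h^{\cZ})^{-1}\boldsymbol\chi$. The upper bound just
proved therefore implies:
\begin{equation}\label{ext}
 \text{for each }\chi\in V_h\text{ there is }v\in\dot H^s\text{ with }\cI v=\chi
 \text{ and }\|v\|_s\lesssim\|\chi\|_{s,h}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Write $\ell=\ell_X$, and normalize $\lambda\in\bbR^X$ so that $\|\lambda\|_{-s}=1$. The balls
$B(x,\ell(x)/2)$, $x\in X$, are disjoint, so Lemma~\ref{lem:hardy} gives
\begin{equation}\label{Nbound}
 \sum_x\lambda_x^2\,\ell(x)^{2\nu}\lesssim1.
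\end{equation}
By convexity, each $x\in X$ is a vertex of a uniformly shape-regular simplex
$S_x\subset\overline\cD\cap B(x,\ell(x)/2)$ of diameter comparable to $\ell(x)$. On $S_x$ we have
$\ell\asymp\ell(x)$. Let $S_{x,k}$ be the dilation of $S_x$ about $x$ by the factor $2^{-k}$, and put
\[
 f_k=\sum_x\lambda_x\psi_{S_{x,k},x},\qquad r_k=2^{-k}\ell,\qquad k\ge0.
\]
By \eqref{local} and \eqref{Nbound},
\begin{equation}\label{fk}
 \|\lambda-f_k\|_{-s}+\|r_k^sf_k\|\lesssim2^{-k\nu}.
\end{equation}

Choose $K$ with $2^{-K-1}<\eps\le2^{-K}$. Put $g_0=f_0$ and $g_k=f_k-f_{k-1}$ for $k\geq1$. By
\eqref{fk}, we have $\|g_k\|_{-s}+\|r_k^sg_k\|\lesssim2^{-k\nu}$. Since $h/r_k\le2^k\eps$, estimate
\eqref{cacc} gives
\[
 \cS(f_K)\le\sum_{k=0}^K\cS(g_k)\lesssim\eps\sum_{k=0}^K2^{k(1-\nu)}\lesssim\delta.
\]
Together with \eqref{compare} and \eqref{fk}, this shows that $|\|f_K\|_{-s,h}-1|\lesssim\delta$.

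It remains to bound $\|\lambda-f_K\|_{-s,h}$. Let $\|\chi\|_{s,h}=1$, and choose $v$ as in
\eqref{ext}. Then
\[
 (\lambda-f_K)(\chi)=(\lambda-f_K)(v)+\lambda(\cI v-v)-(f_K,\cI v-v).
\]
The first term is $O(\eps^\nu)$ by \eqref{fk}. For the second, let $T_x$ be an element that contains
$x$. These elements are distinct, because $\diam T_x\le\eps\ell(x)<\ell(x)$. By \eqref{local} and
\eqref{Nbound},
\[
 |\lambda(\cI v-v)|\lesssim\sum_x|\lambda_x|(\eps\ell(x))^\nu|v|_{H^s(T_x)}\lesssim\eps^\nu.
\]
The third term is at most $\|h^sf_K\|\,\|h^{-s}(\cI v-v)\|$. The first factor is $O(\eps^\nu)$ by
\eqref{fk}, since $h\le r_K$. The second factor is bounded by \eqref{local}. Thus
$|\|\lambda\|_{-s,h}-1|\lesssim\delta$. Since $\delta\le1$, squaring completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:krig}]
Suppose that \eqref{rel} holds with $0<a\le1\le b$. Let $A$ and $B$ be the joint covariance matrices
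of the target and the observations under the exact and the approximate model. Then
$aA\preceq B\preceq bA$. The kriging variances are the minima of these quadratic forms over vectors
whose first entry is one. Hence $a\sfv\le\sfv_h\le b\sfv$ and $\sfe_h\le\sfv_h/a$, which settles the
case $\sfv=0$.

If $\sfv>0$, both matrices are invertible, since the exact covariance matrix is positive definite by
Lemma~\ref{lem:hardy}. Put $y=B^{-1/2}(1,0,\dots,0)^\top$ and $H=B^{-1/2}AB^{-1/2}$. Kantorovich's
inequality gives
\[
 \frac{\sfe_h}{\sfv}=\frac{(y^\top Hy)(y^\top H^{-1}y)}{|y|^4}\le\frac{(a+b)^2}{4ab}.
\]
Now apply Theorems~\ref{thm:nodes} and~\ref{thm:design}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Subdivide $\cD$ dyadically, splitting a cell $Q$ as long as $\diam Q>\eps\min_Q\ell_X$. Since $\ell_X$
is $1$-Lipschitz, each final cell satisfies $\diam Q\le\eps\ell_X\le4\diam Q$ on $Q$.

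Final cells that touch differ by at most one level. Otherwise, some split cell $P$ would touch a final
cell $Q$ with $\diam Q\ge2\diam P$. Then $\eps\min_P\ell_X\ge\diam Q-\eps\diam P\ge\diam P$, so $P$
would not have been split.

Triangulate by joining the center of each minimal face, and then of each cell, to its already
subdivided boundary. Only finitely many shapes occur, so the mesh is shape regular and
$h\le\eps\ell_X\le K_1h$. If $\eps\le\mu_0$, then (M2) holds with $\sfh=\eps\ell_X$. The number of
nodes is $O(\int_\cD h^{-d})$. The logarithmic bound follows from
$\ell_X(y)\ge\min\{1,\max\{\dist(y,X),q/2\}\}$, by integrating over the region nearest to each point
of $X$. For independent points, $\mathbb P(\ell_X(y)<r)\lesssim(nr^d)^2$ for $r\le1$, and hence
$\mathbb E\,\ell_X(y)^{-d}\lesssim n$.
\end{proof}

\subsection{Proofs for smooth fields}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
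The hypothesis gives $(\Sigma_h^{\cZ})^{-1}\preceq C(\Sigma^{\cZ})^{-1}$, so that
$\|\cI v\|_{s,h}\le C^{1/2}\|v\|_s$. Hence $g_h=L_h\cI v$ is bounded in $\|\cdot\|_{\gamma,h}$, where
$\gamma=\min\{s-2,1\}>0$. By interpolation between $L^2$ and $H^1$, it is bounded in
$H^\gamma(\cD)$, and so it is precompact in $L^2(\cD)$. For smooth $\phi$,
\[
 (g_h,\phi)+o(1)=\ip{g_h}{\cI\phi}=\kappa^2\ip{\cI v}{\cI\phi}+(\nabla\cI v,\nabla\cI\phi)\to(Lv,\phi).
\]
Therefore $g_h\to Lv$ in $L^2(\cD)$, and the claim follows because $\cI v\to v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nugget}]
We first note that, for $\gamma>1$ and uniformly bounded nonnegative operators,
\begin{equation}\label{oplip}
 \|A^\gamma-B^\gamma\|\lesssim\|A-B\|.
\end{equation}
Indeed, a smooth truncation $g$ of $|x|^\gamma$ satisfies $\int|\xi\hat g(\xi)|\,d\xi<\infty$, and
$\|e^{i\xi A}-e^{i\xi B}\|\le|\xi|\|A-B\|$.

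Let $F=L_h^{-1/2}\Lambda_h$, which maps $L^2(\cD)$ to $(V_h,\ip\cdot\cdot)$. Put
$A=F^*F=L_h^{-1}\Lambda_h$ and $B=FF^*$. The lumping errors in the $L^2$ product and in the reaction
term are $O(h^2\|\chi\|_{H^1}\|\psi\|_{H^1})$; see \cite[Chapter~15]{Tho} and \cite[Section~4.1]{ABS}.
Combined with the usual $L^2$ estimate for the Galerkin method, this gives
\[
 \|A-L^{-1}\|\lesssim h^2,\qquad\|B-L_h^{-1}\|\lesssim h^2.
\]
For the second bound we used $\ip{Bg}g=\|L_h^{-1/2}g\|^2$. This identity and the inverse inequality
also show that $B$ and $L_h^{-1}$ are bounded below by $ch^2$.

Let $f\in L^2(\cD)$ and $\gamma=(s-1)/2$. Since $A^s=F^*B^{s-1}F$, we have
\[
 \|A^{s/2}f\|=\|B^\gamma Ff\|_h,\qquad\|f\|_{-s,h}=\|L_h^{-\gamma}Ff\|_h.
\]
By \eqref{oplip}, $\|A^{s/2}f\|$ differs from $\|f\|_{-s}$ by $O(h^2\|f\|)$. If $\gamma>1$, it
likewise differs from $\|f\|_{-s,h}$ by $O(h^2\|f\|)$. If $\gamma\le1$, the bounds above give
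$\|Bg\|_h\asymp\|L_h^{-1}g\|_h$, and the Heinz inequality yields
$\|A^{s/2}f\|\asymp\|f\|_{-s,h}$. In both cases,
\[
 \|f\|_{-s,h}+h^2\|f\|\asymp\|f\|_{-s}+h^2\|f\|.
\]
For $\lambda\in\bbR^{\cZ}$, take $f=\sum_z\lambda_z\psi_z$, which agrees with $\lambda$ on $V_h$. By
\eqref{local} with $s=2$, both $h^2\|f\|$ and $\|f-\lambda\|_{-s}\lesssim\|f-\lambda\|_{-2}$ are
$O(h^{2-d/2}|\lambda|)$. Hence
$\|\lambda\|_{-s,h}+\sigma|\lambda|\asymp\|\lambda\|_{-s}+\sigma|\lambda|$ for $\sigma^2\ge h^{4-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jack}]
We write $\Var_h$ and $\Cov_h$ for moments under the approximate model.

\emph{Reduction to blocks.} Let $[\cdot,\cdot]$ be the trapezoidal inner product on the grid, and let
$\varsigma=(-1)^{i+j}$. An interior even node belongs to eight triangles and an interior odd node to
four. At the boundary these numbers scale as the trapezoidal weights do. Hence
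\[
 \ip\chi\psi=[(1+\varsigma/3)\chi,\psi],\qquad(\nabla\chi,\nabla\psi)=[A\chi,\psi],
\]
where $A$ is the five-point Neumann operator. Its eigenvectors are $\cos(kx_1)\cos(lx_2)$,
$0\le k,l\le M$, with eigenvalues $a_k+a_l$, where $a_l=4h^{-2}\sin^2(lh/2)$. Multiplication by
$\varsigma$ maps the mode $(k,l)$ to the mode $(M-k,M-l)$. The components of $u_h$ in the blocks
spanned by these pairs are therefore independent.

Let $c_l$ be $\cos(lx_2)$, normalized in $[\cdot,\cdot]$. Define the nodal functionals
$y_l=[\,\cdot\,,c_l]$ and $y_l'=[\,\cdot\,,\varsigma c_l]$. In the basis $(c_l,\varsigma c_l)$, the
eigenvalue problem for $-\Delta_h$ is
\[
 \begin{pmatrix}a_l&0\\0&8h^{-2}-a_l\end{pmatrix}\begin{pmatrix}\alpha\\ \alpha'\end{pmatrix}
 =\theta\begin{pmatrix}1&1/3\\1/3&1\end{pmatrix}\begin{pmatrix}\alpha\\ \alpha'\end{pmatrix},
 \qquad\alpha^2+\tfrac23\alpha\alpha'+\alpha'^2=1.
\]
By the min-max principle, the upper eigenvalue is comparable to $h^{-2}$ and the lower eigenvalue
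$\theta_l$ is comparable to $l^2$. For the lower eigenvector $(\alpha_l,\alpha_l')$, with
$\alpha_l\ge0$, the second row gives $|\alpha_l'|\lesssim h^2l^2$. The normalization and the two rows
then give, uniformly in $0\le l\le M$,
\begin{equation}\label{modes}
 \alpha_l=1+O(h^2l^2),\qquad\theta_l=l^2(1+O(h^2l^2)),\qquad
 \alpha_l'=\frac{h^2l^2}{24}(1+O(h^2l^2)).
\end{equation}
Under the approximate model, $(y_l,y_l')$ is the sum of two independent terms. The \emph{lower mode}
is $(\kappa^2+\theta_l)^{-s/2}\xi_l(\alpha_l,\alpha_l')$, with $\xi_l$ standard normal. The
\emph{upper mode} has variance $O(h^{2s})$. The covariance matrix of $(y_l,y_l')$ is bounded below by
$ch^{2s}I$.

Under the exact model, $u$ is a cosine series with independent coefficients of variances
$(\kappa^2+k^2+l^2)^{-s}$. Let $\bar u(x_2)$ be the mean of $u$ in $x_1$, which consists of the terms
with $k=0$. Along a row, the terms with $k$ a positive multiple of $M$ have total variance
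\begin{equation}\label{alias}
 \lesssim\sum_{k\in M\mathbb N}\sum_{l\ge0}(k^2+l^2)^{-s}\lesssim h^{2s-1}.
\end{equation}
Similarly, $y_1'$ involves only $k\equiv M$ and $l\equiv\pm(M-1)$ modulo $2M$, so
$\Var y_1'\lesssim h^{2s}$. In both models, the variance of $y_1$ tends to $(\kappa^2+1)^{-s}$.

\emph{Part (a).} Take the target $y_1-y_1'$, which depends only on the odd nodes. Observing the even
nodes amounts to observing $(1+\varsigma)u$, and multiplication by $1+\varsigma$ preserves the blocks.
The approximate predictor is therefore $b_h(y_1+y_1')$, where, by \eqref{modes} and $s>2$,
\[
 b_h=\frac{\Var_hy_1-\Var_hy_1'}{\Var_hy_1+2\Cov_h(y_1,y_1')+\Var_hy_1'}=1-\frac{h^2}{12}(1+o(1)).
\]
Its error is $(1-b_h)y_1-(1+b_h)y_1'$, so $\sfe_h\asymp h^4$. The predictor $y_1+y_1'$ has error
$-2y_1'$, so $\sfv\lesssim h^{2s}$.

For the second claim, let $\lambda$ be the analogue of $y_1'$ on the subgrid $X$. Then
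$\lambda^\top\Sigma^X\lambda\lesssim(Kh)^{2s}$ and $|\lambda|^2\lesssim(Kh)^2$. Since $K$ is odd,
$\varsigma$ restricts to the checkerboard sign of the subgrid. Hence $\lambda(c_1)=0$ and
$\lambda(\varsigma c_1)=1$ for large $M$. The lower mode with $l=1$ alone contributes
$(\kappa^2+\theta_1)^{-s}\alpha_1'^2\asymp h^4$ to $\lambda^\top\Sigma_h^X\lambda$.

\emph{Part (b).} The data are equivalent to their discrete cosine coefficients along $\Gamma$. Under
the approximate model, the coefficients of frequencies $0<k<M$ are independent of the target and of
the two remaining coefficients,
\[
 Y=\sum_ly_lc_l(\pi/2),\qquad Y'=\sum_ly_l'c_l(\pi/2).
\]
The target is a multiple of the constant eigenmode. Thus $\Var_hZ=\Cov_h(Z,Y)=p$ and
$\Cov_h(Z,Y')=0$. Put $\gamma_h=\Cov_h(Y,Y')$, $\tau_h=\Var_hY'$ and
$S_{*,h}=\Var_hY-\gamma_h^2/\tau_h$. The approximate predictor and its reported variance are
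\begin{equation}\label{pred}
 \frac p{S_{*,h}}\Bigl(Y-\frac{\gamma_h}{\tau_h}Y'\Bigr),\qquad\sfv_h=p-\frac{p^2}{S_{*,h}}.
\end{equation}
The upper modes contribute $O(h^{2s-1})$ to all moments, and $\tau_h\gtrsim h^{2s-1}$. By
\eqref{modes} and dominated convergence, $\Var_hY\to S_0$. We distinguish three cases.
\begin{itemize}
\item If $s>5/2$, then $h^{-2}\gamma_h\to S_1/24$ and $h^{-4}\tau_h\to S_2/24^2$. Hence
$\gamma_h^2/\tau_h\to S_1^2/S_2$.
\item If $3/2<s\le5/2$, then $\gamma_h=O(h^2)$, and $h^{-4}\tau_h\to\infty$ by Fatou's lemma. Hence
$\gamma_h^2/\tau_h\to0$.
\item If $1<s\le3/2$, then $\gamma_h=O(h^{2s-1}|\log h|)$, and again $\gamma_h^2/\tau_h\to0$.
\end{itemize}
Thus $S_{*,h}\to S_*$ in all cases.

Under the exact model, \eqref{alias} gives $Y\to\bar u_\Gamma$ and $\Var Y'\lesssim h^{2s-1}$. The
variance of $(\gamma_h/\tau_h)Y'$ is therefore at most a constant times
$(\gamma_h^2/\tau_h)(h^{2s-1}/\tau_h)$. Both factors are bounded. The first tends to zero if
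$s\le5/2$, and the second does if $s>5/2$. So the predictor in \eqref{pred} converges to
$(p/S_*)\bar u_\Gamma$.

Finally, $Z$ converges to the mean of $u$ over $\cD$. This mean has variance $p$ and covariance $p$
with $\bar u_\Gamma$, and $\Var\bar u_\Gamma=S_0$. Its conditional expectation given $u|_\Gamma$ is
$(p/S_0)\bar u_\Gamma$, since the other frequencies in $x_1$ are independent of both variables. As $Y$
is a function of the data, the exact predictor has the same limit. The limits of $\sfv$ and $\sfe_h$
follow.

\emph{Part (c).} On the nodes with $i$ even, the frequencies $k$ and $M-k$ in $x_1$ coincide. As in
part (b), the approximate predictor uses only the four trapezoidal row averages
\[
 U_j=\sum_l\bigl(y_l+(-1)^jy_l'\bigr)c_l(t_j),\qquad t_j=\pi/2+jh,\quad0\le j\le3.
\]
Write $\delta^2U_j=U_{j+1}-2U_j+U_{j-1}$. By \eqref{modes}, the value of this functional on the
$l$th lower eigenvector is
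\[
 -h^2c_l(t_j)\bigl(a_l\alpha_l+(-1)^j(4h^{-2}-a_l)\alpha_l'\bigr)
 =-h^2l^2c_l(t_j)\Bigl(1+\frac{(-1)^j}6+O(h^2l^2)\Bigr).
\]
We therefore change variables to
\[
 D_0=U_0,\quad D_1=\frac{U_1-U_0}h,\quad D_2=\frac{6\,\delta^2U_1}{5h^2},\quad
 D_3=\frac1{h^3}\Bigl(\frac67\delta^2U_2-\frac65\delta^2U_1\Bigr).
\]
On the $l$th lower eigenvector, $D_k$ equals $c_l^{(k)}(\pi/2)+O(hl^{k+1})$, which is
$O((1+l)^k)$. The upper modes contribute $O(h^{2s-1-2k})$ to $\Var_hD_k$. Since $s>7/2$, dominated
convergence applies for $k\le3$. The approximate covariance matrix of $(Z,D_0,\dots,D_3)$ converges to
the exact covariance matrix of
\[
 \bigl(Z_\infty,\ \bar u(\pi/2),\ \bar u'(\pi/2),\ \bar u''(\pi/2),\ \bar u'''(\pi/2)\bigr),
 \qquad Z_\infty=(u,\cos x_2).
\]
The four derivatives are linearly independent, so the coefficients of the approximate predictor in the
basis $D_0,\dots,D_3$ converge.

We claim that the limiting coefficient of $D_3$ is not zero. The derivatives of even order involve only
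even $l$, and are independent of $Z_\infty$ and of the derivatives of odd order. If the coefficient
were zero, then $Z_\infty-b\,\bar u'(\pi/2)$ would be uncorrelated with both $\bar u'(\pi/2)$ and
$\bar u'''(\pi/2)$ for some $b$. Put $q_l=(\kappa^2+l^2)^{-s}c_l'(\pi/2)^2$, where $c_l$ is now
normalized in $L^2(\cD)$ for all $l$. Since $c_l'''=-l^2c_l'$, and $Z_\infty$ involves only $l=1$, we
would obtain
\[
 0\ne\Cov(Z_\infty,\bar u'(\pi/2))=b\sum_lq_l=b\sum_ll^2q_l.
\]
This is impossible, because $q_0=0$ and $q_l>0$ for all odd $l$.

Under the exact model, \eqref{alias} shows that $U_j-\bar u(t_j)$ has variance $O(h^{2s-1})$. Hence
$Z,D_0,D_1,D_2$ are bounded in mean square, whereas
\[
 hD_3\to\Bigl(\frac67-\frac65\Bigr)\bar u''(\pi/2)\ne0.
\]
It follows that $h^2\sfe_h$ has a positive limit. The quantities $\sfv$ and $\sfv_h$ are bounded by
the variances of $Z$ in the two models.
\end{proof}

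\section{Discussion}\label{sec:discussion}

Convergence of the covariance function and reliability of kriging are different properties of the
mass-lumped approximation. For $\beta\le1$, and in the setting considered here, a mesh whose size is a
fixed small fraction of the local spacing of the locations gives nearly optimal kriging at every noise
level. For $\beta>1$, the covariance function still converges at an order arbitrarily close to two, but
this rule fails. On the Union Jack mesh, refinement can even make the predictions arbitrarily bad.

The counterexamples for kriging use noise-free data. Theorem~\ref{thm:nugget} shows that, on
quasi-uniform meshes, the loss in predicting noisy nodal values is bounded once the noise variance is at
least $h^{4-d}$. The failure is driven by the alternating lumped masses, but we do not claim that the
consistent mass matrix avoids it.

Several questions remain open. We have proved sharpness of the condition $\beta\le1$ only in the plane,
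and we do not claim that the rate in $\eps$ in Theorem~\ref{thm:design} is optimal. A relative bound
controls every linear predictor, but it does not make the two likelihoods close when the number of
observations is large. Spatially varying anisotropy, surfaces and metric graphs are not treated here.

\end{document}
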